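# How Many Nodes Does a Random Linear Network Need to Store Sparse Input Streams?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the short-term memory of linear orthogonal networks with independent, uniformly distributed eigenvalue pairs and Gaussian input weights. Charles, Yin and Rozell showed that $O(K\mu^2\log^5(NL))$ nodes stably store $L$ streams of length $N$ that are jointly $K$-sparse in a basis of coherence $\mu$. We replace $K\mu^2$ by two spectral energies of the basis, $\theta\le\kappa\le K\mu^2$, which can be polynomially smaller. At fixed distortion, the restricted isometry property holds with probability $1-\eta$ using $O\big((\kappa+\theta\log(e\theta))\log(eNL/K)+\theta\log(1/\eta)\big)$ nodes. For $\eta\le(8N)^{-2}$, we show that $(\kappa+\theta\log(1/\eta))/12$ nodes are necessary. In this range the network size is therefore determined for every orthonormal basis up to the single factor $\log(eNL/K)$. We also show that a network with tuned eigenvalue density and input gains stores Haar-sparse streams with $K\,\mathrm{polylog}(NL)$ nodes.**

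***Index Terms*—Short-term memory, linear neural network, sparse signals, restricted isometry property, coherence**

## I. Introduction

A recurrent network carries a record of its past inputs in its present state. The simplest model of this short-term memory (STM) has $M$ linear nodes $x[t]\in\mathbb R^M$ driven by $L$ streams $s[t]\in\mathbb R^L$,
$$x[t]=Wx[t-1]+Zs[t]+\epsilon[t],\tag{1}$$
with connectivity matrix $W$, feed-forward matrix $Z$ and noise $\epsilon$. The question is how large $M$ must be for the last $N$ inputs to be stably recoverable from one state.

Charles, Yin and Rozell [1], [2] gave a sufficient size for random orthogonal networks whose inputs are jointly $K$-sparse in a basis $\Psi$. Their bound is the product of $K$, the squared coherence $\mu^2(\Psi)$ and five logarithms of $NL$. The coherence is set by the worst basis vector. A single constant basis vector makes $\mu^2=N$, and the bound then charges this price for all $K$ coefficients. Improving the logarithms alone cannot remove this loss.

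In this paper we identify two quantities that govern the network size, each measuring how much energy a sparse input can deliver at one frequency. We prove a sufficient condition in terms of them that strengthens the theorem of [1] for the same network. For failure probabilities at most $(8N)^{-2}$ we prove a converse for every basis, which matches the sufficient condition up to one logarithm at fixed distortion. The sufficient condition also covers non-uniform eigenvalue distributions.

## II. Background

### A. Network memory

For unstructured inputs, a linear network remembers at most as many values as it has nodes [4], [5]. Ganguli and Sompolinsky [6] used an annealed approximation to argue that sparse inputs can exceed this limit. Charles, Yap and Rozell [3] proved this for the exact dynamics with one stream, and [1], [2] treated several streams.

### B. Restricted isometry property

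A matrix $A$ satisfies the restricted isometry property RIP-$(K,\delta)$ in a real orthonormal basis $\Psi$ of $\mathbb R^n$ if
$$(1-\delta)\|a\|^2\le\|A\Psi a\|^2\le(1+\delta)\|a\|^2\tag{2}$$
for all $K$-sparse $a\in\mathbb R^n$. Vector norms are Euclidean throughout. Our networks preserve energy in expectation, so we include no scale factor in (2). RIP-$(2K,1/2)$ guarantees that $\ell_1$ minimization stably recovers all $K$-sparse inputs from noisy measurements [7, Ch. 6].

For random samples of bounded orthonormal systems, the logarithms in the RIP have been reduced in a series of works, including [8]–[10]. Most recently, Burstein, Iosevich and Krause [11] showed that $O(K\log(2K)\log(2en/K))$ rows of a flat unitary matrix suffice at fixed $\delta$. These results need bounded entries, which our networks lack, and they retain the product of sparsity and worst-case coherence. Support-dependent parameters were used in [12] for the recovery of one fixed signal from sampled blocks.

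### C. RIP for STM

Divide $\Psi\in\mathbb R^{NL\times NL}$ into $N\times N$ blocks. The coherence $\mu$ of [1] is the largest value of $|\sum_t v_te^{\mathrm j\omega t}|/\|v\|$ over all frequencies $\omega$ and all nonzero columns $v$ of these blocks. The following theorem concerns the uniform network defined in Section III, with input-to-state matrix $A$. It also appears in [2].

**Theorem II.1** (Theorem IV.1 of [1]). *Let $M\le NL$, $K\le N$, $N\ge O(1)$ and $(NL)^{-\log^4NL}\le\eta\le1/e$. Then $A$ satisfies RIP-$(K,\delta)$ with probability at least $1-\eta$ provided*
$$M\ge C\delta^{-2}K\mu^2\log^5(NL)\log(1/\eta).\tag{3}$$

Here and below, $C$ and $c$ denote positive universal constants whose values may change.

## III. Multiple input model

Let $M=2m$, $n=NL$, $1\le K\le n$ and
$$D=\log(en/K).$$
Fix a unitary matrix $U$ whose columns form $m$ complex conjugate pairs. In the *uniform network* of [1], $W$ has these eigenvectors and eigenvalues $e^{\pm\mathrm j\omega_i}$, where $\omega_1,\dots,\omega_m$ are independent and uniform on $[-\pi,\pi)$. The entries of $Z$ are independent $\mathcal N(0,1/M)$ variables, independent of $W$.

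With $x[0]=0$ and no noise, (1) gives
$$x[N]=\sum_{t=0}^{N-1}W^tZs[N-t]=A\tilde s,$$
where $\tilde s\in\mathbb R^n$ lists all inputs. For $\tilde s=\Psi a$, define $\Phi(\omega)\in\mathbb C^{L\times n}$ by
$$\Phi(\omega)a=\sum_{t=0}^{N-1}e^{\mathrm j\omega t}s[N-t].$$
Take one eigenvector from each conjugate pair. Their real and imaginary parts, multiplied by $\sqrt2$, form an orthonormal basis of $\mathbb R^M$. The corresponding rows of $\sqrt M\,U^*Z$ are therefore independent standard complex Gaussian vectors $z_i^T$, and
$$\|A\Psi a\|^2=\frac1m\sum_{i=1}^m|z_i^T\Phi(\omega_i)a|^2.\tag{4}$$

We also allow the $\omega_i$ to have a positive density $\rho$ relative to the uniform distribution. In this *$\rho$-network*, the two rows of $U^*Z$ belonging to the $i$th pair are multiplied by $\rho(\omega_i)^{-1/2}$. The matrix $Z$ remains real, and (4) holds with $\Phi/\sqrt\rho$ in place of $\Phi$. The uniform network is the case $\rho=1$.

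## IV. RIP for arbitrary bases

Let $\phi_q(\omega)$ be the $q$th column of $\Phi(\omega)$, and let $T$ be the set of real $K$-sparse vectors of norm at most one. Define
$$\kappa(\omega)=\max_{|S|=K}\sum_{q\in S}\|\phi_q(\omega)\|^2,\qquad\theta(\omega)=\max_{a\in T}\|\Phi(\omega)a\|^2,$$
and
$$\kappa=\sup_\omega\frac{\kappa(\omega)}{\rho(\omega)},\qquad\theta=\sup_\omega\frac{\theta(\omega)}{\rho(\omega)}.\tag{5}$$
Thus $\kappa$ is the largest combined energy of $K$ basis vectors at one frequency, and $\theta$ is the largest energy of one sparse unit input. Parseval's identity and the Cauchy–Schwarz inequality give $1\le\theta\le\kappa$. For the uniform network we also have
$$\theta\le N,\qquad\kappa\le K\mu^2.\tag{6}$$
The first bound is Cauchy–Schwarz. For the second, summing the definition of $\mu$ over the $L$ blocks of a column gives $\|\phi_q(\omega)\|^2\le\mu^2$.

**Theorem IV.1.** *Let $\Psi$ be any real orthonormal basis, $1\le K\le NL$, $0<\delta<1$ and $0<\eta\le1/2$. A $\rho$-network, and in particular the uniform network, satisfies RIP-$(K,\delta)$ with probability at least $1-\eta$ if*
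$$M\ge\frac{C}{\delta^2}\left[\Big(\kappa+\theta\log\frac{e\theta}{\delta}\Big)\log\frac{eNL}{K}+\theta\log\frac1\eta\right].\tag{7}$$

Under the hypotheses of Theorem II.1, the bounds (6) show that the right side of (7) is at most
$$C\delta^{-2}K\mu^2\left[\log^2(eNL)+\log(1/\eta)\right].$$
So even when $\theta=\kappa=K\mu^2$, three logarithms are removed from (3) and the confidence term becomes additive. The larger gain is in the dependence on the basis, and the next theorem shows that both new parameters are needed.

**Theorem IV.2.** *Let $\Psi$ be any real orthonormal basis, $1\le K\le NL$, $0<\delta<1$ and $0<\eta\le(8N)^{-2}$. If the uniform network satisfies RIP-$(K,\delta)$ with probability at least $1-\eta$, then*
$$M\ge\tfrac1{12}\big(\kappa+\theta\log(1/\eta)\big).$$

Since $\theta\le N\le1/\eta$ in this setting, the two theorems combine as follows.

**Corollary IV.3.** *Let $0<\eta\le(8N)^{-2}$, and let $M_*$ be the least size at which the uniform network satisfies RIP-$(K,1/2)$ with probability at least $1-\eta$. For every $\Psi$, $N$, $L$ and $K$,*
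$$\frac1{12}\le\frac{M_*}{\kappa+\theta\log(1/\eta)}\le C\log\frac{eNL}{K}.\tag{8}$$

Section V shows that both ends of (8) are attained up to constants.

If the spectrum can be designed, the peak of $\kappa(\omega)$ can be replaced by its mean $\bar\kappa=\frac1{2\pi}\int_{-\pi}^{\pi}\kappa(\omega)\,d\omega$. This is the principle of variable-density sampling [13]. Since $\sum_q\|\phi_q(\omega)\|^2=n$, we have $\kappa(\omega)\ge K>0$, so $\rho(\omega)=\kappa(\omega)/\bar\kappa$ is an admissible density. It gives $\theta\le\kappa=\bar\kappa$ in (5).

**Corollary IV.4.** *With $\rho(\omega)=\kappa(\omega)/\bar\kappa$, the conclusion of Theorem IV.1 holds if*
$$M\ge C\delta^{-2}\bar\kappa\left[\log(e\bar\kappa/\delta)\log(eNL/K)+\log(1/\eta)\right].$$

Both theorems are proved in the Appendix. The proof of Theorem IV.1 describes a sparse input by a sequence of corrections and charges the corrections at all scales to one convex potential. That idea is due to [11], which builds on the multiscale arguments of [9] and earlier work. Three further ingredients are needed here:

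- The potential responds to the $K$ largest column energies instead of the largest entry.
- Each vector-valued correction is described by about $\kappa/\theta$ signs, regardless of $L$.
- A martingale argument controls the Gaussian input weights at all scales together.

The resulting additive form $\kappa+\theta\log\theta$ parallels the norm bound of Bandeira and van Handel for matrices with independent entries [14].

## V. Examples

In this section $\delta=1/2$ and $\eta=(8N)^{-2}$.

*One coherent stream.* Let the first stream use the discrete cosine basis and the others the canonical basis. The constant vector gives $\mu^2=\theta=N$. The columns of the first stream have total energy $N$ at every frequency, so $\kappa\le N+K$. Take $K=L=N\ge2$. Then $K\mu^2=NL$, so a bound proportional to $K\mu^2$ gives no compression, even with all logarithms removed. Our theorems give
$$cN\log N\le M_*\le CN\log^2N$$
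for these $N^2$ input values.

*Spikes.* For $\Psi=I$ we have $\kappa=K$ and $\theta\le N$. If $K\ge N\log(1/\eta)$, then (8) gives $M_*\le CKD$. Every matrix with RIP-$(K,1/2)$ and $K\ge2$ has at least $cKD$ rows [7, Cor. 10.8]. Hence the upper end of (8) is attained.

*Haar wavelets.* Let $N\ge2$ be a power of two, and let each stream use the full-depth Haar basis. The constant vectors give $\theta=N$ and $\kappa\ge N\min(K,L)$, so the uniform network needs at least $N\min(K,L)/12$ nodes. For $L=1$ we have $\kappa=N$. Theorem IV.1 applied at order $N$ then gives $M_*\le CN\log(1/\eta)$ for every $K$, so the lower end of (8) is attained.

A tuned network does much better. The Fourier transform of a Haar vector with support length $h$ is bounded both by $\sqrt h$ and by $2/(\sqrt h\,|\sin(\omega/2)|)$. Therefore
$$\|\phi_q(\omega)\|^2\le\min(N,2\pi/|\omega|).$$
The right side has mean $2\log(eN/2)$. Taking $\rho$ proportional to it gives $\theta\le\kappa\le2K\log(eN)$, so $CK\log^3(eNL)$ nodes suffice. This density does not depend on $K$ or $L$.

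## VI. Conclusions

For the random orthogonal network of [1], at fixed distortion and failure probability at most $(8N)^{-2}$, the quantity $\kappa+\theta\log(1/\eta)$ determines the required number of nodes for every basis up to one logarithm. Our sufficient condition holds at larger failure probabilities as well. Our converse does not cover them, because a small network may then miss a narrow spectral peak altogether. We have also not determined the optimal dependence on $\delta$.

## Appendix

We use three standard tools, found in [19].

- *Symmetrization.* For independent $X_i$ and independent signs $\sigma_i$, $\mathbb E\sup_f|\sum_i(f(X_i)-\mathbb Ef(X_i))|\le2\,\mathbb E\sup_f|\sum_i\sigma_if(X_i)|$.
- *Gaussian concentration.* A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.
- *Talagrand's inequality.* Let $\Delta=\sup_f|\sum_{i\le m}(f(X_i)-\mathbb Ef(X_i))|$, with $X_i$ i.i.d., over a separable class with $0\le f\le\theta$ and $\operatorname{Var}f\le\theta$. Then $\Delta\le C(\mathbb E\Delta+\sqrt{m\theta t}+\theta t)$ with probability at least $1-e^{-t}$.

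The main step is a bound on a decoupled Gaussian chaos, the type of process used for the RIP in [15].

**Proposition A.1.** *Let $1\le\theta\le\kappa$. Let $\Phi_1,\dots,\Phi_m$ be fixed real $d\times n$ matrices such that $\|\Phi_ia\|^2\le\theta$ on $T$ and the squared norms of any $K$ columns of $\Phi_i$ sum to at most $\kappa$. Put*
$$B=D\big(\kappa+\theta\log(em/D)\big),\qquad V=m+\sup_{a\in T}\sum_i\|\Phi_ia\|^2,$$
*and assume $m\ge\max(D,B)$. For independent standard Gaussian vectors $g_i,g_i'\in\mathbb R^d$,*
$$\mathcal C:=\mathbb E\sup_{a\in T}\sum_i\langle g_i,\Phi_ia\rangle\langle g_i',\Phi_ia\rangle\le C\sqrt{BV}.$$

Its hypotheses are in force in Sections A–D below.

### A. A potential for sparse vectors

For a random or deterministic $\xi\in\mathbb R^n$, write $[\xi]=\max_{|S|=K}\sum_{q\in S}\mathbb E\xi_q^2$.

**Lemma A.2.** *There is a convex $C^2$ function $G$ on $\mathbb R^n$, with everywhere finite convex conjugate $R$, such that the following hold for all deterministic $v,h$ and every centered Gaussian vector $\xi$.*

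1. *$G(0)+R(a)\le8D$ for $a\in T$.*
2. *$\mathbb EG(v+h+\xi)\le G(v)+\langle\nabla G(v),h\rangle+\frac12[h]+\frac12[\xi]$.*
3. *For a nonempty closed convex set $\mathcal K$, the function $G_{\mathcal K}(v)=\sup_{b\in\mathcal K}(\langle v,b\rangle-R(b))$ satisfies $\mathbb EG_{\mathcal K}(v+\xi)\le G_{\mathcal K}(v)+\frac12[\xi]$.*

*Proof.* We average the $\ell_p$ potential of mirror descent [16] over random sets of coordinates. Let $p=2D\ge2$, and let $\mathcal S$ contain each coordinate independently with probability $1/K$. Set
$$G(v)=\frac{K}{2ep}\,\mathbb E_{\mathcal S}\,\Sigma(v)^{2/p},\qquad\Sigma(v)=K^{-p/2}+\sum_{q\in\mathcal S}|v_q|^p.$$
This function is convex and $C^2$, and $G(0)=1/(2ep)$.

If $|S|=K$, the events $\mathcal S\cap S=\{q\}$, $q\in S$, are disjoint and each has probability at least $1/(eK)$. Hence $G(v)\ge\|v_S\|^2/(2e^2p)$. It follows that $R$ is finite everywhere and that $R(a)\le e^2p/2$ on $T$. This proves part 1.

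Put $\pi_q=|v_q|^p/\Sigma(v)$. The Hessian of $\Sigma^{2/p}$ is $2(p-1)\operatorname{diag}(1_{q\in\mathcal S}\,\pi_q^{1-2/p})$ minus a positive semidefinite matrix. Thus $\nabla^2G(v)\preceq\operatorname{diag}(w)$, where
$$w_q=\frac Ke\,\mathbb E\big[1_{q\in\mathcal S}\,\pi_q^{1-2/p}\big]\in[0,1].$$
By the inequalities of Hölder and Jensen,
$$\sum_qw_q\le\frac Ke\,\mathbb E|\mathcal S|^{2/p}\le\frac Ke(n/K)^{1/D}\le K.$$
So at every point, $h^T\nabla^2G\,h\le[h]$ and $\operatorname{tr}(\nabla^2G\operatorname{Cov}\xi)\le[\xi]$. Part 2 follows from Taylor's formula and the Gaussian identity
$$\tfrac{d}{ds}\mathbb EG(v+\sqrt s\,\xi)=\tfrac12\mathbb E\operatorname{tr}\big(\nabla^2G(v+\sqrt s\,\xi)\operatorname{Cov}\xi\big).$$

For part 3, $R$ grows superlinearly because $G$ is finite, so $G_{\mathcal K}(v)$ is attained at some $b_*$. Optimality gives $v_*\in\partial R(b_*)$ with $\langle v-v_*,b-b_*\rangle\le0$ for $b\in\mathcal K$. For such $b$,
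$$\langle v+\xi,b\rangle-R(b)\le\langle v-v_*,b_*\rangle+G(v_*+\xi)=G_{\mathcal K}(v)+G(v_*+\xi)-G(v_*),$$
where we used $G(v_*)=\langle v_*,b_*\rangle-R(b_*)$. Take the supremum over $b$ and apply part 2. ∎

### B. Describing a sparse vector

Put $u_k=2^{-k}\sqrt\theta$. A *coded tree* is a countable rooted tree of finite depth in which each non-root node $\nu$ has a length $\ell(\nu)\ge0$, and $\sum e^{-\ell(\nu)}\le1$ over the children of any node. All branches $\nu_1,\nu_2,\dots$ run from depth one to the full depth. The *cost* of a branch is
$$\Lambda=\sum_ku_k^2\,\ell(\nu_k).$$

Suppose that random variables $X_\nu$, uniformly bounded below, satisfy $\mathbb Ee^{X_\nu}\le2$. Then every random branch, however it depends on them, obeys
$$\mathbb E\sum_ku_k^2X_{\nu_k}\le2\,\mathbb E\Lambda+\theta.\tag{9}$$
To see this standard weighted union bound, let $H(\nu)$ be the total length from the root to $\nu$. The numbers $e^{-H(\nu)}$ sum to at most one at each depth, so $\mathbb Ee^{X_{\nu_k}-H(\nu_k)}\le2$. Jensen's inequality gives $\mathbb EX_{\nu_k}\le\mathbb EH(\nu_k)+\log2$. Multiply by $u_k^2$ and sum, using $\sum_{k\ge l}u_k^2\le\frac43u_l^2$.

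**Lemma A.3.** *For any finite depth there are a coded tree and a random codebook with the following properties. Given the codebook, each node at depth $k$ determines a vector $c_k\in\mathbb R^n$ and a set $E_k\subset\{1,\dots,m\}$ with $|E_k|\le D$. Each fixed $a\in T$ is almost surely assigned a branch along which*
$$\|\Phi_i(a-c_k)\|\le u_k\quad\text{for }i\notin E_k,$$
*and the expected cost of this branch is at most $CB$.*

*Proof.* Let $r=\lceil\kappa/\theta\rceil$. For every stage $k$ and every step within it, the codebook holds an infinite list of uniform indices in $\{1,\dots,m\}$ and standard Gaussian vectors $\gamma_1,\dots,\gamma_r\in\mathbb R^d$. All of these are independent.

Start with $v=0$ and carry $v$ from each stage to the next. During stage $k$, call an index $i$ *bad* if $\|\Phi_i(a-\nabla G(v))\|>u_k$. If at most $D$ indices are bad, end the stage, set $c_k=\nabla G(v)$, and let $E_k$ be the bad set.

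Otherwise take a step. Let $i$ be the first bad index in this step's list, found at position $x$. Let $f$ be the unit vector in the direction of $\Phi_i(a-\nabla G(v))$. Estimate $f$ from signs, as in one-bit sensing [17], and update $v$:
$$\hat f=\frac1r\sum_{l=1}^r\operatorname{sign}\langle\gamma_l,f\rangle\,\gamma_l,\qquad v\leftarrow v+\lambda\Phi_i^T\hat f,\qquad\lambda=\frac{u_k}{4\theta}.$$

Condition on the past and on $i$. Then $\hat f=\beta f+\gamma^\perp/\sqrt r$, where $\mathbb E\beta=\sqrt{2/\pi}$, $\mathbb E\beta^2\le1$, and $\gamma^\perp$ is a standard Gaussian vector on $f^\perp$ independent of $\beta$. The hypotheses give $[\Phi_i^Tf]\le\theta$ and $[\Phi_i^T\gamma^\perp/\sqrt r]\le\kappa/r\le\theta$. By Lemma A.2(2), the expected change of
$$\Pi=G(v)-\langle v,a\rangle+R(a)$$
in this step is at most
$$-\lambda\sqrt{2/\pi}\,u_k+\lambda^2\theta\le-\frac{u_k^2}{8\theta}.$$
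Now $\Pi\ge0$, and initially $\Pi\le8D$. If $s_k$ is the number of steps in stage $k$, summing the expected decreases gives
$$\mathbb E\sum_ku_k^2s_k\le64\,\theta D.\tag{10}$$
In particular, all stages end almost surely.

The message of stage $k$ lists the position $x$ and the $r$ signs of each step, followed by $E_k$. The messages and the codebook suffice to replay the updates. Let the nodes of the tree be the sequences of messages, and give a message with $s$ steps the length
$$\ell=(s+1)\log2+\sum_{\text{steps}}\big(\log(2x^2)+r\log2\big)+D\log(em/D).$$
This defines a coded tree, because $\sum_x1/(2x^2)\le1$ and there are at most $(em/D)^D$ choices of $E_k$.

Given the past, $x$ is geometric with mean at most $m/D$, so $\mathbb E\log x\le\log(m/D)$. Together with (10), this gives
$$\mathbb E\Lambda\le C\theta D\big(r+\log(em/D)\big)\le CB.\qquad∎$$

### C. Linear forms along a branch

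**Lemma A.4.** *Let each non-root node $\nu$ of a coded tree carry deterministic vectors $y_\nu\in\mathbb R^m$ and $z_{\nu,1},\dots,z_{\nu,m}\in\mathbb R^d$. Suppose the supports of the $y_\nu$ along each branch are disjoint. Let $a\in T$ and a branch be chosen with arbitrary dependence on $g=(g_i)$, subject to*
$$\|\Phi_ia-z_{\nu_k,i}\|\le6u_k\quad\text{for all }k\text{ and }i\in\operatorname{supp}y_{\nu_k}.\tag{11}$$
*Put $Y=\sum_k\|y_{\nu_k}\|^2$, and assume that $Y$ and $\Lambda$ are integrable. Then, for a universal constant $C_1$,*
$$\mathbb E\sum_{k,i}y_{\nu_k,i}\langle g_i,\Phi_ia-z_{\nu_k,i}\rangle\le C_1(\mathbb EY)^{1/2}(\kappa D+\mathbb E\Lambda)^{1/2}.$$

*Proof.* Fix $\lambda>0$. For a node $\nu$ at depth $k$, reached through $\nu_1,\dots,\nu_k=\nu$, let $\mathcal K_\nu$ be the closed convex set of all $b\in\mathbb R^n$ satisfying the constraints (11) at these nodes. Nodes with $\mathcal K_\nu$ empty are never chosen and can be ignored. Define
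$$\Gamma_\nu=\sup_{b\in\mathcal K_\nu}\Big\{\lambda\sum_{l\le k}\sum_iy_{\nu_l,i}\langle g_i,\Phi_ib-z_{\nu_l,i}\rangle-R(b)\Big\}.$$
At the root, $\Gamma=G(0)$.

Fix $\nu$, with parent $\nu^-$, and condition on the $g_i$ with $i\notin\operatorname{supp}y_\nu$. By disjointness, this fixes $\Gamma_{\nu^-}$ and all terms with $l<k$. The term $l=k$ equals $\langle\xi,b\rangle$ plus a centered variable that does not depend on $b$, where
$$\xi=\lambda\sum_iy_{\nu,i}\Phi_i^Tg_i,\qquad[\xi]\le\lambda^2\kappa\|y_\nu\|^2.$$
By Lemma A.2(3) and the inclusion $\mathcal K_\nu\subset\mathcal K_{\nu^-}$, the conditional mean of $\Gamma_\nu$ is at most $\Gamma_{\nu^-}+\frac12\lambda^2\kappa\|y_\nu\|^2$.

The constraints defining $\mathcal K_\nu$ make $\Gamma_\nu$ a $6\lambda u_k\|y_\nu\|$-Lipschitz function of the remaining Gaussian vectors. Therefore
$$\Gamma_\nu-\Gamma_{\nu^-}\le\tfrac12\lambda^2\kappa\|y_\nu\|^2+6\lambda u_k\|y_\nu\|\zeta_\nu,$$
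where $\zeta_\nu\ge0$ and $\mathbb P(\zeta_\nu>t)\le e^{-t^2/2}$. In particular, $\mathbb Ee^{\zeta_\nu^2/4}\le2$.

Sum these inequalities along the chosen branch and take $b=a$ in the last supremum. By Lemma A.2(1), the sum in the statement is at most
$$\frac{8D}\lambda+\frac{\lambda\kappa Y}2+6\sqrt Y\Big(\sum_ku_k^2\zeta_{\nu_k}^2\Big)^{1/2}.$$
Take expectations, apply Cauchy–Schwarz and (9) with $X_\nu=\zeta_\nu^2/4$, and optimize $\lambda$. Since $\theta\le\kappa D$, the claim follows. ∎

We will apply this lemma conditionally on variables independent of $g$. By Cauchy–Schwarz, its conclusion then also holds with unconditional expectations.

### D. Proof of Proposition A.1

It suffices to bound the supremum over an arbitrary finite subset $T_0\subset T$. Let $a=a(g,g')$ be a maximizer over $T_0$, and write $F_i=\Phi_ia$. Let $k_0$ be the least $k\ge1$ with $u_k\le1$, and let $J=\lceil\sqrt{V/B}\,\rceil$.

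Apply Lemma A.3 with depth $k_0+J$ and a codebook independent of $(g,g')$. The branch of $a$ has $\mathbb E\Lambda\le CB$. For each codebook, we keep only the branches assigned to points of $T_0$.

*Step 1: decomposition.* For each index $i$, define a starting stage and a stopping stage by
$$b_i=\min\{k\ge1:\|\Phi_ic_k\|>2u_k\text{ or }k=k_0\},$$
$$\tau_i=\min\{k\ge1:i\in E_k\text{ or }k=b_i+J\}.$$
Whether $b_i=k$, and whether $\tau_i=k$, is determined by the node at depth $k$. Set $P_{i,k}=0$ for $k<b_i$ and $P_{i,k}=\Phi_ic_k$ for $k\ge b_i$. Then
$$\|F_i-P_{i,k}\|\le3u_k\quad\text{for }0\le k<\tau_i.\tag{12}$$
For $k=0$ this follows from $\|F_i\|\le\sqrt\theta$. For $k\ge1$ it follows from $i\notin E_k$ and the definition of $b_i$.

If $b_i<\tau_i$, then either $b_i=k_0$ or $\|F_i\|>u_{b_i}$. Hence the sum of $u_{b_i}^2$ over these indices is at most $V$. For $0\le j<J$, put $I_{k,j}=\{i:b_i+j=k<\tau_i\}$. We obtain
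$$\sum_ku_k^2|I_{k,j}|\le4^{-j}V,\qquad\sum_iu_{\tau_i}^2\le4^{-J}V+\theta D.\tag{13}$$
The term $\theta D$ accounts for the indices stopped by membership in some $E_k$.

Write
$$d_{i,k}=P_{i,k}-P_{i,k-1},\qquad z_{i,k}=\tfrac12(P_{i,k}+P_{i,k-1}),$$
$$e_i=\langle g_i,F_i-P_{i,\tau_i-1}\rangle,\qquad S_j=\sum_k\sum_{i\in I_{k,j}}\langle g_i',d_{i,k}\rangle\langle g_i,F_i-z_{i,k}\rangle.$$
Define $e_i'$ and $S_j'$ by exchanging $g_i$ and $g_i'$ in these formulas, with the same $a$. Telescoping the products $\langle g_i,F_i-P_{i,k}\rangle\langle g_i',F_i-P_{i,k}\rangle$ over $0\le k<\tau_i$ gives
$$\sum_i\langle g_i,F_i\rangle\langle g_i',F_i\rangle=\sum_{j=0}^{J-1}(S_j+S_j')+\sum_ie_ie_i'.\tag{14}$$

*Step 2: the terms $S_j$.* Fix $j$. At a node $\nu$ of depth $k$, put $y_{\nu,i}=\langle g_i',d_{i,k}\rangle$ for $i\in I_{k,j}$, and zero otherwise. These supports are disjoint along each branch. For $i\in I_{k,j}$, (12) gives $\|d_{i,k}\|\le9u_k$ and $\|F_i-z_{i,k}\|\le6u_k$.

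For a fixed codebook and node, the entries $y_{\nu,i}$ are independent centered Gaussians of variance at most $81u_k^2$. Thus
$$X_\nu=\frac{\|y_\nu\|^2}{324u_k^2}-|I_{k,j}|$$
satisfies $\mathbb Ee^{X_\nu}\le1$. By (9) and (13), $\mathbb EY\le C(4^{-j}V+B)$. Lemma A.4, applied conditionally on the codebook and $g'$, now gives
$$\mathbb ES_j\le C\big(2^{-j}\sqrt{BV}+B\big).\tag{15}$$
The same argument bounds $\mathbb ES_j'$.

*Step 3: the remainder.* Let $Q=2C_1$. Let $n_i$ be $e_i/(Qu_{\tau_i})$ rounded toward zero, and put $y_i=Qu_{\tau_i}n_i$. Then
$$y_i^2\le y_ie_i,\qquad e_i^2\le2y_i^2+2Q^2u_{\tau_i}^2.$$
Enlarge the message at stage $k$ by the integers $n_i$ with $\tau_i=k$, adding $n_i^2+1$ to its length for each one. The result is again a coded tree, because $\sum_{l\in\mathbb Z}e^{-l^2-1}<1$. With $Y=\sum_iy_i^2$, the chosen branch now costs
$$\Lambda+Y/Q^2+\sum_iu_{\tau_i}^2.$$

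An enlarged node at depth $k$ determines the $y_i$ with $\tau_i=k$ and the centers $P_{i,k-1}$. These index sets are disjoint along each branch, and the centers satisfy (11) by (12). Also $\mathbb EY<\infty$, since $|y_i|\le3\sqrt\theta\,\|g_i\|$. Lemma A.4 and (13) give
$$\mathbb EY\le\mathbb E\sum_iy_ie_i\le C_1(\mathbb EY)^{1/2}\big(CB+4^{-J}V+\mathbb EY/Q^2\big)^{1/2}.$$
Since $C_1^2/Q^2=1/4$, it follows that $\mathbb EY\le C(B+4^{-J}V)$. A bound of the same form follows for $\mathbb E\sum_ie_i^2$. The same argument bounds $\mathbb E\sum_ie_i'^2$, and hence $\mathbb E\sum_ie_ie_i'$.

Combining this with (14) and (15),
$$\mathcal C\le C\big(\sqrt{BV}+JB+4^{-J}V\big).$$
Since $V\ge B$, the choice of $J$ gives $JB\le2\sqrt{BV}$ and $4^{-J}V\le V/J\le\sqrt{BV}$. ∎

### E. Proof of Theorem IV.1

Let $\Phi_i\in\mathbb R^{2L\times n}$ stack the real and imaginary parts of $\Phi(\omega_i)/\sqrt{\rho(\omega_i)}$. These matrices satisfy the two norm conditions of Proposition A.1, and Parseval's identity gives $\mathbb E\|\Phi_ia\|^2=\|a\|^2$.

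Write $z_i=(\alpha_i+\mathrm j\beta_i)/\sqrt2$ in (4). Then $\|A\Psi a\|^2$ is the average of the two forms $\frac1m\sum_i\langle g_i,\Phi_ia\rangle^2$ obtained from $g_i=(\alpha_i,-\beta_i)$ and $g_i=(\beta_i,\alpha_i)$. In each form the $g_i$ are independent standard Gaussian vectors. It therefore suffices to prove (2) for one such form with failure probability $2e^{-t}$, where $t=\log(4/\eta)$.

For any $\varepsilon\in(0,1)$, the inequality $\log x\le x$ gives
$$\theta D\log\frac{em}D\le\theta D\log\frac{e\theta}{\varepsilon\delta^2}+\varepsilon\delta^2m.$$
Consequently, for any prescribed $c_0\in(0,1)$, a large enough constant in (7) ensures that
$$m\ge D,\qquad B+\theta t\le c_0\delta^2m.\tag{16}$$

*Step 1: the eigenvalues.* Put $h_i(a)=\|\Phi_ia\|^2$ and
$$\Delta_1=\sup_{a\in T}\Big|\sum_ih_i(a)-m\|a\|^2\Big|.$$
Symmetrization and $0\in T$ give $\mathbb E\Delta_1\le4\,\mathbb E\sup_T\sum_i\sigma_ih_i(a)$. We compare this sum with the chaos, following an argument of Maurer [18].

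Fix the $\Phi_i$, and let $X_i(a)=\langle g_i,\Phi_ia\rangle\langle g_i',\Phi_ia\rangle$. A symmetric matrix $H$ satisfies $\mathbb E|g_i^THg_i'|\ge\frac2\pi\|H\|_{\rm op}$, as one sees by conditioning on the components of $g_i$ and $g_i'$ along an extremal eigenvector. Taking $H=\Phi_i(aa^T-bb^T)\Phi_i^T$ gives
$$|h_i(a)-h_i(b)|\le\tfrac\pi2\,\mathbb E|X_i(a)-X_i(b)|.$$
For any bounded function $w$ on $T$, it follows that
$$\begin{aligned}\mathbb E\sup_a\{w(a)+\sigma_ih_i(a)\}&=\tfrac12\sup_{a,b}\{w(a)+w(b)+h_i(a)-h_i(b)\}\\&\le\tfrac12\,\mathbb E\sup_{a,b}\{w(a)+w(b)+\tfrac\pi2|X_i(a)-X_i(b)|\}\\&=\mathbb E\sup_a\{w(a)+\tfrac\pi2X_i(a)\}.\end{aligned}$$
The last line uses the symmetry in $a,b$ and the fact that $X_i$ and $-X_i$ have the same law.

Replace the terms $\sigma_ih_i$ one at a time. Proposition A.1, with $V\le2m+\Delta_1$, yields
$$\mathbb E\Delta_1\le2\pi\,\mathbb E\,\mathcal C\le C\sqrt{B(2m+\mathbb E\Delta_1)}.$$
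Since $B\le m$, we get $\mathbb E\Delta_1\le C\sqrt{Bm}$. Moreover $0\le h_i\le\theta$ and $\mathbb Eh_i^2\le\theta$. Talagrand's inequality and (16) show that, with probability at least $1-e^{-t}$,
$$\Delta_1\le C\sqrt{m(B+\theta t)}\le m.\tag{17}$$

*Step 2: the input weights.* Fix eigenvalues satisfying (17), so that $V\le3m$. Let
$$\Delta_2=\sup_{a\in T}\Big|\sum_i\big(\langle g_i,\Phi_ia\rangle^2-h_i(a)\big)\Big|.$$
By Jensen's inequality, $\mathbb E\Delta_2$ does not decrease if $h_i(a)$ is replaced by $\langle g_i',\Phi_ia\rangle^2$. Factor the resulting difference of squares. The vectors $(g_i\pm g_i')/\sqrt2$ are independent and standard Gaussian, so $\mathbb E\Delta_2\le4\mathcal C\le C\sqrt{Bm}$.

The variable
$$\Xi=\sup_{a\in T,\ \|a\|=1}\Big|\Big(\sum_i\langle g_i,\Phi_ia\rangle^2\Big)^{1/2}-\sqrt m\Big|$$
is at most $(\Delta_1+\Delta_2)/\sqrt m$ and is $\sqrt\theta$-Lipschitz in $g$. With conditional probability at least $1-e^{-t}$, therefore,
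$$\Xi\le C\sqrt{B+\theta t}\le\delta\sqrt m/3,$$
provided $c_0$ is small enough. Squaring gives (2). ∎

### F. Proof of Theorem IV.2

Let $f$ be a nonnegative trigonometric polynomial of degree less than $N$. Bernstein's inequality, $\max|f'|\le N\max f$, shows that $f\ge\frac12\max f$ on an arc of length $1/N$. The frequency $\omega_1$ falls in this arc with probability $1/(2\pi N)$. By (4), the RIP fails whenever $|z_1^T\Phi(\omega_1)a|^2>2m=M$ for some $a\in T$.

First choose $a\in T$ so that $f(\omega)=\|\Phi(\omega)a\|^2$ has maximum $\theta$. Given $\omega_1$, the variable $|z_1^T\Phi(\omega_1)a|^2$ is exponential with mean $f(\omega_1)$. Hence
$$\eta\ge\frac{e^{-2M/\theta}}{2\pi N}.$$
Since $2\pi N\le\eta^{-1/2}$, this gives $\theta\log(1/\eta)\le4M$.

Next choose $S$ with $|S|=K$ so that $f(\omega)=\sum_{q\in S}\|\phi_q(\omega)\|^2$ has maximum $\kappa$. Put $X=(z_1^T\phi_q(\omega_1))_{q\in S}$. Given $\omega_1$, the variable $\|X\|^2$ is a nonnegative combination of independent exponential variables, with mean $f(\omega_1)$ and second moment at most $2f(\omega_1)^2$. By the Paley–Zygmund inequality it is at least $f(\omega_1)/2$ with conditional probability at least $1/8$. Thus
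$$\mathbb P\big(\|X\|^2\ge\kappa/4\big)\ge\frac1{16\pi N}>\eta.$$
On this event, let $a$ be the unit vector supported on $S$ in the direction of the longer of $\operatorname{Re}X$ and $\operatorname{Im}X$. It satisfies $|z_1^T\Phi(\omega_1)a|^2\ge\kappa/8$. The RIP fails with probability at most $\eta$, so $\kappa\le8M$. Adding the two bounds proves the theorem. ∎
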